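\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bH}{\overline{H}}
\newcommand{\bt}{\overline{\theta}}
\newcommand{\bGam}{\overline{\Gamma}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{^{\top}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}

\title{\LARGE\bf Multivariable Newton Extremum Seeking on Flat Convex Maps:\\ Finite Escape and Its Removal by Matched Demodulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one input, Newton-based extremum seeking control (NESC) is stable on strictly convex maps whose second derivative may vanish, because the dither makes the averaged Hessian estimate positive. We study $n\ge2$ inputs, for static maps and the Riccati-based loop without additional filters.

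First, the standard sinusoidal NESC fails. For every admissible choice of frequencies there is a strictly convex polynomial, flat only to fourth order, on which all solutions of the average system from a given compact set escape in finite time. This happens for any gains and at every sufficiently small dither amplitude.

Second, finite flatness can be handled in every dimension by periodic sinusoids with new demodulation signals. On every smooth convex map that has a minimizer and is flat to order at most $p$, demodulation matched to degree $p$ gives semiglobal practical stability at small amplitudes. The exponential rate is independent of the amplitude, and the local rate tends to the assigned gain in all directions. The degree $p$ cannot be lowered.

Third, among designs with Lipschitz dither that are exact on quadratics, one that works on all strictly convex maps with a minimizer exists if and only if at least $n-1$ independent frequencies are allowed. A periodic design of this kind exists for two inputs, and none exists for three or more.
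\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) minimizes an unknown map $J$ by adding a dither to its input and demodulating its output. The gradient-based version (GESC) converges at a rate set by the unknown Hessian. Newton-based ESC (NESC) removes this dependence by also estimating the inverse Hessian. It was introduced for one input in \cite{moase} and, with a Riccati filter, for several inputs in \cite{ghaffari}. The need for it is greatest when the map is much flatter in some directions than in others. Yet the multivariable theory assumes an invertible Hessian, both in the early results \cite{ghaffari,labar} and in recent ones \cite{karimi,rodrigues}.

McNamee, Krsti\'c and Nili Ahmadabadi \cite{source} removed this assumption for scalar maps. They showed that the averaged Hessian estimate is positive on every strictly convex map, and deduced that NESC is semiglobally practically uniformly asymptotically stable (sGPUAS) and practically exponentially stable (PES). Their later work \cite{modelbased} transfers stability from a model-based algorithm to its model-free version at small amplitudes. That principle does not apply at a flat minimum, where the model-based inverse Hessian is unbounded \cite{rmsprop}.

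Other recent work treats neighboring questions. Grushkovskaya and Eisa \cite{eisa} obtain exponential convergence on polynomial-like flat costs by exciting higher-order Lie brackets, without a Hessian inverse. Williams \cite{williams} uses $n$ rationally independent frequencies and a matched demodulator to make the averaged GESC the gradient flow of a smoothed map. The underlying integration by parts also appears in \cite{flaxman,suttner} and, for Hessians, in Stein-type estimators \cite{zhu}. Our designs use the same idea. To our knowledge, none of these works decides whether multivariable NESC tolerates a singular Hessian.

{\itshape Main Contribution:} We show that the theorem of \cite{source} is false for the standard multivariable NESC, and that no small amplitude or fast dither rescues it (Theorem~\ref{thm:escape}). We restore stability in every dimension and at every finite order of flatness, together with the assignable rate for which NESC was designed (Theorem~\ref{thm:matched}). We also find the exact number of independent frequencies needed to recover the theorem of \cite{source} for all strictly convex maps (Theorem~\ref{thm:universal}).

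\section{Small Perturbations Suffice for Gradient ESC}

A \emph{design with $r$ frequencies} consists of three functions on the torus $\T^r$: a Lipschitz dither $S$ with values in $\R^n$, a continuous $M$ with values in $\R^n$, and a continuous $N$ with values in the symmetric $n\times n$ matrices. They are evaluated at $\tau=\tau_0+\omega t\varpi$, where $\varpi\in\R^r$ has rationally independent entries and $\omega>0$. Periodic designs are those with $r=1$, however many harmonics they contain.

For an amplitude $a>0$, the output is $y=J(\hat\theta+aS)$ and the estimates are $\hat G=My/a$ and $\hat H=Ny/a^2$. Let $\mean{\cdot}$ be the mean over $\T^r$, which equals the time average. The averaged estimates are
\begin{equation}\label{eq:averages}
\bG(\theta)=\frac{\mean{MJ(\theta+aS)}}{a},\qquad
\bH(\theta)=\frac{\mean{NJ(\theta+aS)}}{a^2}.
\end{equation}
A design is \emph{consistent} if $\bG=\nabla J$ and $\bH=\nabla^2J$ whenever $J$ is a polynomial of degree at most two. For a consistent design and $J\in C^3$, Taylor's theorem gives
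\begin{equation}\label{eq:taylor}
|\bG-\nabla J|\le Ca^2L_3,\qquad \|\bH-\nabla^2J\|\le CaL_3,
\end{equation}
where $L_3$ bounds the third derivatives of $J$ within distance $a\max|S|$ of $\theta$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

By \eqref{eq:taylor}, the average of the GESC $\dot{\hat\theta}=-k\hat G$ is a small perturbation of the gradient flow. GESC is therefore practically stable at small amplitudes on every smooth strictly convex map with a minimizer, however flat \cite{modelbased}.

\section{Newton ESC and Its Average}

The NESC of \cite{ghaffari}, in the form studied in \cite{source,modelbased}, is
\begin{equation}\label{eq:nesc}
\dot{\hat\theta}=-k\hat\Gamma\hat G,\qquad
\dot{\hat\Gamma}=\omega_l\big(\hat\Gamma-\hat\Gamma\hat H\hat\Gamma\big),
\end{equation}
with gains $k,\omega_l>0$ and domain $\cD=\{(\theta,\Gamma):\Gamma=\Gamma\tr\succ0\}$. Its average has states $(\bt,\bGam)$. In terms of $P=\bGam^{-1}$ it reads
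\begin{equation}\label{eq:avg}
P\dot{\bt}=-k\bG(\bt),\qquad \dot P=\omega_l\big(\bH(\bt)-P\big).
\end{equation}
Thus $P(t)$ is a convex combination of $P(0)$ and past values of $\bH$. If $P$ reaches a singular matrix, then $\bGam$ escapes to infinity.

The \emph{standard design} has distinct positive relative frequencies $\omega_i'$, phases $\tau_i=\omega_i'\omega t$, and
\begin{equation}\label{eq:standard}
\begin{aligned}
S_i&=\sin\tau_i,& M_i&=2\sin\tau_i,\\
N_{ii}&=-8\cos2\tau_i,& N_{ij}&=4\sin\tau_i\sin\tau_j\quad(i\ne j).
\end{aligned}
\end{equation}
The frequencies are \emph{admissible} if this design is consistent. At a flat minimum $\nabla^2J$ is singular, so the error term in \eqref{eq:taylor} decides whether $\bH$ is positive definite.

\section{Problem Formulation and Assumptions}

\begin{asmp}\label{as:convex}
The map $J:\R^n\to\R$ is strictly convex and attains its minimum at a point $\theta^*$.
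\end{asmp}

\begin{asmp}[Type $p$]\label{as:type}
$J\in C^{p+1}$, and for every point $\theta$ and unit vector $u$, at least one of the directional derivatives $\partial_u^jJ(\theta)$, $2\le j\le p$, is nonzero.
\end{asmp}

Assumption~\ref{as:convex} implies that $J$ is radially unbounded. Assumption~\ref{as:type} is the finite-type condition of harmonic analysis \cite{bnw}. For convex maps, type $2$ means a positive definite Hessian. Every strictly convex polynomial of degree at most $p$ has type $p$. The flat directions are unknown, and their orders may differ.

Two properties of a design govern the results.

\begin{defn}\label{def:matched}
A design is \emph{matched to degree $p\ge2$} if there is a compactly supported probability density $\rho$ with zero mean such that, for all polynomials $Q$ of degree at most $p$,
\begin{equation}\label{eq:matched}
\mean{MQ(S)}=\!\int\!\nabla Q\,\rho\,ds,\quad
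\mean{NQ(S)}=\!\int\!\nabla^2Q\,\rho\,ds .
\end{equation}
\end{defn}

\begin{defn}\label{def:leak}
A design \emph{leaks} if there are a unit vector $v$ and a polynomial $Q$ with
\[
\partial_vQ\equiv0,\qquad \mean{v\tr Nv\;Q(S)}\ne0 .
\]
It \emph{leaks at degree $m$} if $m$ is the least degree of such a $Q$.
\end{defn}

A leaking design reports curvature along a direction in which the map is constant. With one input no such map exists other than a constant, which is why the phenomenon is absent from \cite{source}. Matched designs are consistent, and a consistent design can only leak at a degree $m\ge3$.

\begin{thm}[Matching gives stability]\label{thm:matched}
Let the design be matched to degree $p$, and let $J$ satisfy Assumptions \ref{as:convex} and \ref{as:type}. For all $k,\omega_l>0$ and every compact $\cK\subset\cD$ there are $a^*,C,\lambda>0$ such that, for every $a\in(0,a^*)$:
\begin{enumerate}
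\item the average system has an equilibrium $(\theta_a,\Gamma_a)\in\cD$ with $|\theta_a-\theta^*|\le Ca^{2/(p-1)}$;
\item all average solutions from $\cK$ converge to it, and $|\bt(t)-\theta_a|\le Ce^{-\lambda t}$;
\item its linearization has $n$ eigenvalues within $Ca$ of $-k$, and the others equal $-\omega_l$;
\item as $\omega\to\infty$, the solutions of \eqref{eq:nesc} from $\cK$ converge to the average solutions, uniformly on $[0,\infty)$.
\end{enumerate}
For every $n$ and $p$ there is a periodic design with $S_i=\sin\tau_i$ that is matched to degree $p$.
\end{thm}

The constants $C$ and $\lambda$ do not depend on $a$, although $\|\Gamma_a\|$ can be as large as a multiple of $a^{2-p}$.

\begin{thm}[Leakage gives finite escape]\label{thm:escape}
Let a consistent design leak at degree $m$, and let $p\ge m$ be even. There is a polynomial $J$ satisfying Assumptions \ref{as:convex} and \ref{as:type} with the following property. For all $k,\omega_l>0$ and every compact $\cK\subset\cD$ there is $a^*>0$ such that, for every $a\in(0,a^*)$:
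\begin{enumerate}
\item along every average solution from $\cK$, $\|\bGam\|$ becomes infinite in finite time;
\item for every $L$ and all sufficiently large $\omega$, every solution of \eqref{eq:nesc} from $\cK$ reaches $\|\hat\Gamma\|>L$.
\end{enumerate}
For $n\ge2$ and any admissible frequencies, this applies to the standard design with $p=4$.
\end{thm}

The escape observed in \cite{modelbased} is of a different kind. It is caused by oscillations of $\hat H$ when $\omega$ is too small for the initial $\hat\Gamma$. Here the average system itself escapes.

\begin{thm}[The number of frequencies]\label{thm:universal}
Let $n\ge2$.
\begin{enumerate}
\item Every consistent design with $r\le n-2$ frequencies leaks, and so fails as in Theorem~\ref{thm:escape}.
\item There is a consistent design with $r=n-1$ frequencies such that the following holds for every $J$ satisfying Assumption~\ref{as:convex} and all $a,k,\omega_l>0$. The average system has a unique equilibrium $(\theta_a,\Gamma_a)$ in $\cD$, and \eqref{eq:nesc} is sGPUAS and PES to it. The state $\bt$ converges with asymptotic exponential rate at least $k/(n+1)$. Also $\theta_a\to\theta^*$ as $a\to0$.
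\end{enumerate}
\end{thm}

Part 2 needs no differentiability of $J$. The stability notions are recalled in Appendix~\ref{app:stability}.

\section{Motivating Example}

Take $n=2$, the standard design with $(\omega_1',\omega_2')=(5,7)$, and
\begin{equation}\label{eq:example}
J=x^2-x^4+x^6+\tfrac1{10}z^4,\quad x=\theta_1+\theta_2,\ z=\theta_1-\theta_2 .
\end{equation}
This map is strictly convex, since $2-12x^2+30x^4\ge4/5$. Its Hessian at the minimizer $0$ vanishes in the direction $v=(1,-1)$.

The map is even and both frequencies are odd, so $\bG(0)=0$. The lowest resonance between the frequencies has order $12$, so the phases can be treated as independent when computing $\bH(0)$. The terms $x^2$, $x^4$, $x^6$ and $z^4$ contribute $0$, $4a^2$, $\frac{75}{4}a^4$ and $28a^2$ to $v\tr\bH(0)v$. Hence
\[
v\tr\bH(0)v=-\tfrac65a^2+\tfrac{75}{4}a^4<0\qquad\text{for } 0<a\le\tfrac14 .
\]
An average solution with $\bt(0)=0$ stays at the minimizer while $v\tr Pv$ is driven toward a negative value. So $\bGam$ escapes in finite time, whatever the gains.

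The cause is the term $-x^4$. Convexity permits it, because $x^2$ dominates it. But it leaks into the flat direction, where nothing dominates it. Reducing $a$ shrinks the leak and the true averaged curvature by the same factor.

\section{Main Results}

\subsection{Averaged Derivative Estimates}

We first construct matched designs. Put
\[
\phi_0=\tfrac83\cos^4\tau,\qquad \phi_1=8\sin\tau\cos^2\tau,\qquad \phi_2=-8\cos2\tau .
\]

\begin{prop}\label{prop:design}
Let $\omega_i'=(p+5)^{i-1}$, $S_i=\sin\tau_i$, and
\begin{equation}\label{eq:newdesign}
\begin{aligned}
M_i&=\phi_1(\tau_i)\textstyle\prod_{l\ne i}\phi_0(\tau_l),\\
N_{ii}&=\phi_2(\tau_i)\textstyle\prod_{l\ne i}\phi_0(\tau_l),\\
N_{ij}&=\phi_1(\tau_i)\phi_1(\tau_j)\textstyle\prod_{l\ne i,j}\phi_0(\tau_l)\quad(i\neq j).
\end{aligned}
\end{equation}
This periodic design is matched to degree $p$.
\end{prop}
\begin{proof}
Let $\rho_1(s)=\frac{8}{3\pi}(1-s^2)^{3/2}$ on $[-1,1]$. Substituting $s=\sin\tau$ and integrating by parts gives, for smooth $f$,
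\[
\int f^{(j)}\rho_1\,ds=\frac1{2\pi}\int_0^{2\pi}\phi_j(\tau)f(\sin\tau)\,d\tau,\quad j=0,1,2 .
\]
So \eqref{eq:matched} holds with $\rho(s)=\prod_i\rho_1(s_i)$ if the means are taken over independent phases $\tau_1,\dots,\tau_n$.

For $\deg Q\le p$, the integrands are trigonometric polynomials of degree at most $p+4$ in each phase. If $\ell$ is a nonzero integer vector with $|\ell_i|\le p+4$, then $\sum_i\ell_i\omega_i'\ne0$, because its first nonzero entry is not divisible by $p+5$. Hence the time average equals the mean over independent phases.
\end{proof}

Other dithers can be matched as well. If no nonzero polynomial of degree at most $p$ vanishes on the range of $S$, then $\mean{Q_1(S)Q_2(S)}$ is an inner product on those polynomials. Every linear functional of $Q$ is then represented by a demodulator that is a polynomial in $S$. The dither of Proposition~\ref{prop:design} has this property once the base $p+5$ is replaced by $2p+1$.

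This also shows that the degree in Theorem~\ref{thm:matched} is sharp. For $n\ge2$ and even $p\ge4$, impose \eqref{eq:matched} for degrees at most $p-1$ and prescribe $\mean{N_{11}S_2^p}=1$. The resulting design is matched to degree $p-1$ and leaks at degree $p$. By Theorem~\ref{thm:escape} it fails on a map of type $p$.

\begin{prop}\label{prop:standard}
For $n\ge2$ and any admissible frequencies, the standard design leaks at degree at most $4$.
\end{prop}
\begin{proof}
Relabel so that $\omega_1'<\omega_2'$. Take
\[
Q(s)=(\xi_1s_1+\xi_2s_2)^4,\qquad v=(\xi_2,-\xi_1,0,\dots,0),
\]
so that $\partial_vQ\equiv0$. Then $\mean{v\tr Nv\,Q(S)}$ is a polynomial in $\xi$, and its coefficient of $\xi_1^4\xi_2^2$ is
\[
\mean{N_{11}S_1^4}-32\mean{S_1^4S_2^2}+6\mean{N_{22}S_1^2S_2^2}.
\]
The first mean is $2$ and the last is $1$. The middle one is $3/16$, or $5/32$ if $\omega_2'=2\omega_1'$. The coefficient is therefore $2$ or $3$, so the polynomial is nonzero for some $\xi$.
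\end{proof}

Unequal amplitudes in the channels amount to a diagonal change of coordinates, which preserves leakage. The next result shows that with few frequencies no demodulator avoids it.

\begin{prop}\label{prop:few}
Every consistent design with $r\le n-2$ leaks.
\end{prop}
\begin{proof}
Let $\Sigma$ be the range of $S$ and let $\mathfrak m$ be the distribution of $S$. Fix $s\in\Sigma$. The map $\tau\mapsto(S(\tau)-s)/|S(\tau)-s|$ is locally Lipschitz where it is defined. Since $r<n-1$, its image is a null subset of the unit sphere. So for almost every unit vector $v$, the line $s+\R v$ meets $\Sigma$ only at $s$.

The set of pairs $(s,v)$ for which this fails is $\sigma$-compact. By Fubini's theorem there are a unit vector $v$ and a Borel set $\Sigma'\subset\Sigma$ with $\mathfrak m(\Sigma')=1$ such that the line $s+\R v$ meets $\Sigma$ only at $s$ for all $s\in\Sigma'$.

Define a signed measure by $\nu(A)=\mean{v\tr Nv\,\mathbf 1_A(S)}$, and let $\pi$ be the orthogonal projection onto $v^\perp$. Suppose the design does not leak. Then the image of $\nu$ under $\pi$ has compact support and annihilates all polynomials, so it is zero. For compact $A\subset\Sigma'$ we have $\pi^{-1}(\pi A)\cap\Sigma=A$, and hence $\nu(A)=0$. By inner regularity $\nu=0$. This contradicts consistency, which gives $\int(v\cdot s)^2d\nu=2$.
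\end{proof}

With one more frequency the dither can cover a hypersurface. That is enough, because the Hessian of a piecewise affine function is concentrated on hypersurfaces. Let $\Delta\subset\R^n$ be a simplex with centroid $0$ and gauge $|s|_\Delta=\inf\{t>0:s\in t\Delta\}$. Define
\begin{equation}\label{eq:pyramid}
\sigma=\frac{\mathbf 1_\Delta}{\vol\Delta},\qquad
\rho=\frac{(n+1)\max\{1-|s|_\Delta,0\}}{\vol\Delta}.
\end{equation}
Both are probability densities with zero mean, and $\rho\le(n+1)\sigma$. For any density $\rho$, write
\[
J^\rho_a(\theta)=\int J(\theta+as)\rho(s)\,ds .
\]

\begin{prop}\label{prop:pyramid}
For $n\ge2$ there is a consistent design with $r=n-1$ such that $\bG=\nabla J^\sigma_a$ and $\bH=\nabla^2J^\rho_a$ for all convex $J$, with $\sigma,\rho$ given by \eqref{eq:pyramid}. Under Assumption~\ref{as:convex}, $\bH\succ0$ everywhere.
\end{prop}
\begin{proof}
Divide $\Delta$ into the $n+1$ simplices spanned by $0$ and a facet. Let $\Sigma_j$ be the $(n-1)$-dimensional faces of this subdivision. The function $\rho$ is continuous and is affine on each piece. Integration by parts gives, for smooth $f$,
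\begin{equation}\label{eq:faces}
\int\!\nabla f\,\sigma=\sum_jg_j\!\int_{\Sigma_j}\!f,\qquad
\int\!\nabla^2f\,\rho=\sum_jB_j\!\int_{\Sigma_j}\!f .
\end{equation}
Let $\mathbf n$ denote a unit normal to $\Sigma_j$, pointing outward on the facets of $\Delta$. Then $g_j=\mathbf n/\vol\Delta$ on those facets and $g_j=0$ on the interior faces. The matrix $B_j$ is $\mathbf n\mathbf n\tr$ times the jump of $\partial_{\mathbf n}\rho$ across $\Sigma_j$.

Choose disjoint closed cubes in $\T^{n-1}$, one for each face. Map the $j$th cube onto $\Sigma_j$ by a $C^1$ map $\Psi_j$ that is one-to-one in the interior. By applying $t\mapsto3t^2-2t^3$ to each coordinate first, we may assume that its Jacobian $I_j$ vanishes on the boundary. On this cube set
\[
S=\Psi_j,\qquad (M,N)=(2\pi)^{n-1}I_j\,(g_j,B_j).
\]
Set $M=0$ and $N=0$ elsewhere, and extend $S$ to a Lipschitz function. By \eqref{eq:faces}, the identities for $\bG$ and $\bH$ hold for smooth maps. They extend to convex maps by mollification. Consistency follows because $\sigma$ has zero mean.

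If $J$ is strictly convex and $u\ne0$, then $\partial_u^2J$ is a nonnegative measure that gives positive mass to every open set. The number $u\tr\bH(\theta)u$ is its integral against a nonzero, nonnegative continuous function. It is therefore positive.
\end{proof}

For $n=2$ this design is periodic. Take an equilateral triangle with circumradius one. The dither runs along its three sides and along the three spokes from its center to its vertices. The weights are $B_j=\frac{8}{\sqrt3}\mathbf n\mathbf n\tr$ on the sides and $B_j=-8\,\mathbf n\mathbf n\tr$ on the spokes.

\subsection{NESC Practical Stability}

The difficulty in Theorem~\ref{thm:matched} is that $\bG$ need not be a gradient, and its error is multiplied by $\bGam$, which is unbounded as $a\to0$. The proof uses a Lyapunov function with three terms, in which this error is absorbed by the dissipation of the Riccati filter.

\begin{proof}[Proof of Theorem~\ref{thm:matched}]
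The last assertion is Proposition~\ref{prop:design}. Write $J_a=J_a^\rho$ and $\gamma=k/(2\omega_l)$. Let $W_0$ be the maximum over $\cK$ of
\[
J(\theta)-J(\theta^*)+\gamma\nabla J(\theta)\tr\Gamma\nabla J(\theta)+(\theta-\theta^*)\tr\Gamma^{-1}(\theta-\theta^*).
\]
Choose a closed ball $\cB$ centered at $\theta^*$ with $J-J(\theta^*)>W_0+2$ on $\partial\cB$. All estimates below hold on $\cB$ for small $a$, with constants independent of $a$.

\emph{Step 1: the equilibrium.} By Lemma~\ref{lem:type} in Appendix~\ref{app:convex}, $\nabla^2J_a\succeq\mu I$ with $\mu=ca^{p-2}$. Apply \eqref{eq:matched} to the Taylor polynomial of degree $p$ of $s\mapsto J(\theta+as)$, and to those of degree $p-1$ of $s\mapsto\partial_iJ(\theta+as)$. The remainders give
\begin{equation}\label{eq:close}
\|\bH-\nabla^2J_a\|+\|D\bG-\nabla^2J_a\|\le Ca^{p-1}=:\delta\mu ,
\end{equation}
where $\delta=O(a)$. Take $a$ so small that $\delta\le1/4$. Then $\bH\succeq\mu I/2$, and $\bG$ is strictly monotone on $\cB$.

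By \eqref{eq:taylor}, $\bG$ points outward on $\partial\cB$. Brouwer's theorem and monotonicity give exactly one zero $\theta_a\in\cB$. Put $\Gamma_a=\bH(\theta_a)^{-1}$. By \eqref{eq:taylor} and Lemma~\ref{lem:type} with $a=0$,
\[
c|\theta_a-\theta^*|^p\le\nabla J(\theta_a)\cdot(\theta_a-\theta^*)\le Ca^2|\theta_a-\theta^*| .
\]
This proves 1).

The linearization of \eqref{eq:avg} at the equilibrium is block triangular. Its diagonal blocks are $-k\bH^{-1}D\bG$ and $-\omega_lI$. By \eqref{eq:close}, $\|\bH^{-1}D\bG-I\|\le2\delta$, which proves 3).

\emph{Step 2: the Lyapunov function.} Put $x=\bt-\theta_a$, $q=\bG(\bt)$, $d=P^{-1}q$, and
\begin{gather*}
F=J_a(\bt)-J_a(\theta_a)-\nabla J_a(\theta_a)\cdot x,\\
V=q\tr P^{-1}q,\qquad U=x\tr Px .
\end{gather*}
The error $e=q-\nabla F$ vanishes at $x=0$, so \eqref{eq:close} gives $|e|\le\delta\mu|x|$. Also $x\cdot\nabla F\ge F\ge\mu|x|^2/2$. Therefore
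\begin{equation}\label{eq:FUV}
\tfrac12F\le(1-2\delta)F\le x\cdot q\le\sqrt{UV}.
\end{equation}
By Lemma~\ref{lem:type} and \eqref{eq:close}, $x\tr\bH x\le C_1F$ for a constant $C_1$. Since $\dot x=-kd$, differentiation along \eqref{eq:avg} gives
\begin{align*}
\dot F&=-kV+k\,e\cdot d\le-kV+\tfrac{k\mu}{4}|d|^2+2k\delta^2F,\\
\dot V&=-2k\,d\tr D\bG\,d-\omega_l\,d\tr\bH d+\omega_lV\\
&\le-\tfrac{\omega_l\mu}{2}|d|^2+\omega_lV,\\
\dot U&=-2k\,x\cdot q+\omega_l(x\tr\bH x-U)\le\omega_l(C_1F-U).
\end{align*}
For $0<\beta\le1$ let $W=F+\gamma V+\beta U$. The terms in $|d|^2$ cancel, leaving
\[
\dot W\le-\tfrac k2V-\beta\omega_lU+(2k\delta^2+\beta\omega_lC_1)F .
\]
Put $\kappa=\sqrt{k\beta\omega_l/8}$. By \eqref{eq:FUV}, $\frac k4V+\frac{\beta\omega_l}{2}U\ge\kappa F$. Fix $\beta$ so small that $\beta\omega_lC_1\le\kappa/4$. Then take $a$ so small that $2k\delta^2\le\kappa/4$. We obtain
\begin{equation}\label{eq:decay}
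\dot W\le-\tfrac k4V-\tfrac{\beta\omega_l}{2}U-\tfrac\kappa2F\le-\lambda_1W,
\end{equation}
with $\lambda_1=\min\{\omega_l,\kappa\}/2$, which does not depend on $a$.

\emph{Step 3: convergence.} As $a\to0$ we have $F\to J-J(\theta^*)$ and $q\to\nabla J$ uniformly on $\cB$. So for small $a$, $W(0)\le W_0+1$ on $\cK$, while $F>W_0+1$ on $\partial\cB$. By \eqref{eq:decay}, $\bt$ never reaches $\partial\cB$. Since $\bH\succeq\mu I/2$ on $\cB$, the matrix $P$ stays in a compact set of positive definite matrices. The solution therefore exists for all $t\ge0$.

Lemma~\ref{lem:type} now gives
\[
c|x|^p\le F\le(W_0+1)e^{-\lambda_1t}.
\]
The equation for $P$ then gives $P\to\bH(\theta_a)$, uniformly over $\cK$. This proves 2) with $\lambda=\lambda_1/p$. Part 4) follows from 2), 3) and Lemma~\ref{lem:averaging}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Part 1) is Proposition~\ref{prop:few}. For part 2), use the design of Proposition~\ref{prop:pyramid} and put $F=J_a^\sigma$. By \eqref{eq:averages}, $\bG=\nabla F$ and $\bH$ are locally Lipschitz.

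Since $\rho\le(n+1)\sigma$, the function $F-J_a^\rho/(n+1)$ is convex. As $\nabla^2J_a^\rho=\bH$ is continuous and positive definite, $F$ is strongly convex on bounded sets. Jensen's inequality gives $F\ge J$. So $F$ is radially unbounded and has a unique critical point $\theta_a$. The only equilibrium in $\cD$ is $(\theta_a,\Gamma_a)$ with $\Gamma_a=\bH(\theta_a)^{-1}$. Moreover $J(\theta_a)\le F(\theta_a)\le F(\theta^*)$, and $F(\theta^*)\to J(\theta^*)$ as $a\to0$. Hence $\theta_a\to\theta^*$.

Along average solutions,
\begin{equation}\label{eq:descent}
\dot F=-k\nabla F\tr\bGam\,\nabla F\le0 .
\end{equation}
For initial conditions in a compact set, $\bt$ thus stays in a compact sublevel set of $F$. Then $P$ stays in a compact set of positive definite matrices. By strong convexity, \eqref{eq:descent} gives $\dot F\le-c(F-F(\theta_a))$.

On that sublevel set, $F-F(\theta_a)$ is comparable to $|\bt-\theta_a|^2$. So $|\bt(t)-\theta_a|\le C|\bt(0)-\theta_a|e^{-ct/2}$. The equation for $P$ is a stable linear filter driven by a Lipschitz function of $\bt$. The equilibrium is therefore exponentially stable on every compact subset of $\cD$. Lemma~\ref{lem:averaging} gives sGPUAS and PES.

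For the rate, fix $\eta\in(0,1)$. Eventually $\bGam\succeq(1-\eta)\Gamma_a$, and $\bt$ lies in a ball around $\theta_a$ on which $\bH\succeq(1-\eta)\Gamma_a^{-1}$. On this ball $F$ is strongly convex with modulus $(1-\eta)/(n+1)$ in the norm defined by $\Gamma_a^{-1}$. So \eqref{eq:descent} gives
\[
\dot F\le-\frac{2k(1-\eta)^2}{n+1}\big(F-F(\theta_a)\big).
\]
Letting $\eta\to0$ gives the asymptotic rate $k/(n+1)$ for $\bt$.
\end{proof}

The same proof applies with $\sigma=\rho$ to the demodulators \eqref{eq:newdesign} when the $n$ frequencies are rationally independent, since \eqref{eq:matched} then holds for all smooth functions. This is the Newton counterpart of \cite{williams}, and its asymptotic rate is at least $k$.

\subsection{NESC Finite Escape}

An indefinite $\bH$ at one point, as in \eqref{eq:example}, only makes the solutions at that point escape. Nearby solutions could be thrown by the growing $\bGam$ into a region of positive curvature. We show that for a suitable map this cannot happen.

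\begin{proof}[Proof of Theorem~\ref{thm:escape}]
The last assertion is Proposition~\ref{prop:standard}.

\emph{Step 1: the map.} Take $v$ and $Q$ of degree $m$ as in Definition~\ref{def:leak}. Use orthogonal coordinates $\theta=(x,z)$ with $z=v\cdot\theta$, and partition vectors and matrices accordingly. Then $Q$ depends only on $x$. By minimality of $m$, the functional $f\mapsto\mean{N_{zz}f(S_x)}$ vanishes on polynomials of degree below $m$. We may therefore take $Q$ homogeneous, with $\mean{N_{zz}Q(S_x)}=-4$. Define
\begin{equation}\label{eq:badmap}
J=f(x)+\epsilon z^p,\qquad f=\tfrac12|x|^2+Q(x)+K|x|^{2m}.
\end{equation}
We have $\nabla^2f\succeq(1-C|x|^{m-2}+2mK|x|^{2m-2})I$. Since $m\ge3$, we can fix $K$ so large that $\nabla^2f\succeq I/2$. Then $J$ satisfies both assumptions with $\theta^*=0$, for every $\epsilon\in(0,1]$.

In the rest of the proof, constants $C$ depend only on the design, $f$ and $p$. In particular, they do not depend on $\epsilon$, $a$, the gains or $\cK$. For $|x|,|z|,a\le1$ put
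\[
E=a(|x|+a)^{m-3}+\epsilon a(|z|+a)^{p-3}\le Ca .
\]
By \eqref{eq:taylor},
\begin{equation}\label{eq:E}
|\bG-\nabla J|\le CaE,\qquad\|\bH-\nabla^2J\|\le CE .
\end{equation}
Since $J$ is separable, this gives $|\bH_{xz}|\le CE$. Next expand $f(x+aS_x)$ in powers of $a$. The terms of degree below $m$ do not contribute to $\bH_{zz}$, so
\begin{equation}\label{eq:Hzz}
\bH_{zz}\le a^{m-2}\big(-4+C(|x|+a)\big)+C\epsilon(|z|+a)^{p-2}.
\end{equation}
The number $\epsilon$ will be fixed in Step 4, in terms of these constants alone.

\emph{Step 2: a trapping region.} Write $\bt=(x,z)$ and put
\[
w=P_{xx}x+P_{xz}z,\qquad \varsigma=P_{zz}-P_{xz}\tr P_{xx}^{-1}P_{xz}.
\]
While $P\succ0$ we have $\varsigma>0$, and \eqref{eq:avg} gives
\begin{align}
\dot w&=-k\bG_x+\omega_l\big[(\bH_{xx}-P_{xx})x+(\bH_{xz}-P_{xz})z\big],\label{eq:w}\\
\varsigma\dot z&=-k\big(\bG_z-P_{xz}\tr P_{xx}^{-1}\bG_x\big).\label{eq:z}
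\end{align}
The possibly large quantity $1/\varsigma$ does not appear in \eqref{eq:w}. In \eqref{eq:z} it changes the speed of $z$ but not its direction.

Let $\cR$ be the set of pairs $(\bt,P)$ with
\[
|w|\le\delta,\quad|z|\le\delta,\quad\|P_{xx}-I\|\le\sqrt\delta,\quad|P_{xz}|\le\epsilon\delta^p .
\]
Here $\delta\le1/4$ is small, depending on $k$, $\omega_l$ and $\epsilon$, and $a\le\delta$ is small depending on $\delta$ and $\epsilon$. In $\cR$,
\begin{equation}\label{eq:x}
\begin{aligned}
|x|&\le2(|w|+\delta|P_{xz}|)\le4\delta,\\
|x-w|&\le C\big(\sqrt\delta\,|w|+\delta|P_{xz}|\big).
\end{aligned}
\end{equation}
By \eqref{eq:E}, we also have
\begin{gather*}
|\bG_x-x|\le C(|x|^2+a^2),\\
\|\bH_{xx}-I\|\le C\delta<\sqrt\delta,\qquad|\bH_{xz}|\le Ca<\epsilon\delta^p .
\end{gather*}
The last two bounds show that the constraints on $P$ are preserved. Substituting these estimates into \eqref{eq:w} gives
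\begin{align}
|\dot w+kw|&\le C(k+\omega_l)\big(\sqrt\delta\,|w|+\delta(|P_{xz}|+a)\big)\nonumber\\
&\le\tfrac k4\big(|w|+\sqrt\delta\,(|P_{xz}|+a)\big).\label{eq:wbound}
\end{align}
So $|w|$ decreases when $|w|=\delta$.

When $|z|=\delta$, the bracket in \eqref{eq:z} differs from $\epsilon pz^{p-1}$ by at most $C(a^2+\epsilon\delta^{p+1})$. It thus has the sign of $z$, and $|z|$ decreases. Hence a solution that enters $\cR$ stays there for as long as $P\succ0$.

\emph{Step 3: all solutions enter.} Consider the model-based system, which is \eqref{eq:avg} with $\nabla J$ and $\nabla^2J$ in place of $\bG$ and $\bH$. Along its solutions from $\cK$, $J$ is nonincreasing, $P$ is bounded above, and $P(t)\succeq e^{-\omega_lt}P(0)$. These solutions exist for all time and satisfy $\dot J\le-c_\cK|\nabla J|^2$ for some $c_\cK>0$. They therefore converge, uniformly over $\cK$, to
\[
\theta=0,\qquad P=\nabla^2J(0)=\mathrm{diag}(I,0).
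\]
This point is interior to $\cR$. So all of them lie in a compact subset of the interior of $\cR$ at a common time $T$.

As $a\to0$, the average vector field converges to the model-based one, locally uniformly in $\cD$. For small $a$, all average solutions from $\cK$ are therefore in $\cR$ at time $T$.

\emph{Step 4: no solution survives.} Suppose one of these solutions has $P\succ0$ for all $t\ge0$. It stays in $\cR$ after time $T$. Since $|\bH_{xz}|\le Ca$, we get $\limsup|P_{xz}|\le Ca$. Then \eqref{eq:wbound} and \eqref{eq:x} give $\limsup|x|\le C\sqrt\delta\,a<a$. So eventually $|x|\le a$ and $|\bG_x|\le Ca$.

Put $Z=\limsup|z|$ and
\[
E_\infty=a^{m-2}+\epsilon a(Z+a)^{p-3}.
\]
By \eqref{eq:E}, $\limsup|P_{xz}|\le CE_\infty$. Equation \eqref{eq:z} becomes
\[
\varsigma\dot z=-k\big(\epsilon pz^{p-1}+\zeta\big),\qquad\limsup|\zeta|\le CaE_\infty .
\]
The factor $\varsigma$ is positive and is bounded above, because $\varsigma\le P_{zz}$. So $|z|$ eventually decreases at a rate bounded away from zero whenever $\epsilon p|z|^{p-1}$ exceeds $CaE_\infty$ by a fixed margin. It follows that
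\[
\epsilon Z^{p-1}\le C\big(a^{m-1}+\epsilon a^2(Z+a)^{p-3}\big).
\]
Thus either $Z\le Ca$ or $\epsilon Z^{p-1}\le Ca^{m-1}$. Since $p\ge m$, we have $(m-1)(p-2)/(p-1)\ge m-2$. In both cases,
\[
\epsilon(Z+a)^{p-2}\le C\epsilon^{1/(p-1)}a^{m-2}.
\]
By \eqref{eq:Hzz},
\[
\limsup\bH_{zz}\le a^{m-2}\big(-4+Ca+C\epsilon^{1/(p-1)}\big).
\]
Fix $\epsilon$ so that $C\epsilon^{1/(p-1)}\le1$. For small $a$ the right side is negative. Then $P_{zz}$ eventually becomes negative, a contradiction.

Every average solution from $\cK$ therefore has a finite maximal time of existence. Up to that time $\bt$ and $P$ are bounded, so $P$ tends to a singular matrix. This proves 1).

For 2), fix $L$. Each average solution has $\|\bGam\|>L+1$ at some time before it escapes. The same holds at that time for a neighborhood of its initial condition. Cover $\cK$ by finitely many such neighborhoods and apply the first part of Lemma~\ref{lem:averaging}.
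\end{proof}

\section{Conclusions}

With several inputs, a dither can transfer curvature from a steep direction into a flat one. The standard NESC does so at degree at most four, and this destroys its stability on a strictly convex polynomial at every small amplitude. Demodulation matched to degree $p$ prevents this on all maps of type $p$, and gives a local rate that approaches the assigned gain in every direction. A single consistent design for all strictly convex maps with a minimizer needs $n-1$ independent frequencies, and that number suffices.

The results concern static maps and the loop \eqref{eq:nesc}. For the oscillatory system itself, Theorem~\ref{thm:escape} shows that $\hat\Gamma$ has no bound uniform in $\omega$; it does not assert finite escape. At a given degree, designs that are neither matched nor leaking are not classified here.

\appendices
\section{Practical Stability}\label{app:stability}

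Fix $a$ and the gains, and write $X=(\hat\theta,\hat\Gamma)$. As in \cite{source}, the small parameter is $1/\omega$. All statements are uniform in the initial phase $\tau_0$.

The NESC is \emph{sGPUAS} to $X_*\in\cD$ if, for every compact $\cK\subset\cD$ and every neighborhood $\mathcal V$ of $X_*$, there are a compact $\cK'\subset\cD$, a neighborhood $\mathcal V'$ of $X_*$ and a time $T$ such that, for all large $\omega$:
\begin{enumerate}
\item solutions from $\cK$ stay in $\cK'$;
\item solutions from $\mathcal V'$ stay in $\mathcal V$;
\item solutions from $\cK$ lie in $\mathcal V$ after time $T$.
\end{enumerate}
It is \emph{PES} if there are $C,\lambda>0$ and a neighborhood of $X_*$ such that, for every $\varepsilon>0$ and all large $\omega$, solutions from that neighborhood satisfy
\[
|X(t)-X_*|\le C|X(0)-X_*|e^{-\lambda t}+\varepsilon .
\]

\begin{lem}\label{lem:averaging}
Let $J$ be locally Lipschitz and let $\cK\subset\cD$ be compact. If the average solutions from $\cK$ exist on $[0,T]$, then the solutions of \eqref{eq:nesc} converge to them as $\omega\to\infty$, uniformly on $[0,T]$, over $\cK$ and in $\tau_0$. If the average solutions converge, uniformly over $\cK$, to an asymptotically stable equilibrium in $\cD$, then the convergence is uniform on $[0,\infty)$.
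\end{lem}
\begin{proof}
The vector field is continuous and locally Lipschitz in the state, uniformly in time. By the Kronecker--Weyl theorem, its time averages converge uniformly in the phase and on compact sets of states. Under these hypotheses the first assertion is the general averaging theorem \cite[Thm.~4.3.6]{svm}.

For the second, fix $\varepsilon>0$. Choose $\eta\in(0,\varepsilon)$ and $T'>0$ so that average solutions from the closed $\eta$-ball around the equilibrium stay in the $\varepsilon$-ball and lie in the $\eta/2$-ball at time $T'$. Choose $T$ so that average solutions from $\cK$ lie in the $\eta/2$-ball at time $T$.

Apply the first assertion with error $\eta/2$, once on $[0,T]$ and then on successive intervals of length $T'$. For large $\omega$, the true solution is in the $\eta$-ball at the start of each of these intervals. It thus stays in the $2\varepsilon$-ball after time $T$, and within $3\varepsilon$ of the average solution at all times.
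\end{proof}

\section{Convexity Lemma}\label{app:convex}

Estimates of the following kind are standard for convex functions of finite type \cite{bnw}. We need them uniformly in the amplitude.

\begin{lem}\label{lem:type}
Let $J$ be convex and satisfy Assumption~\ref{as:type}. Let $\rho$ be a compactly supported probability density, let $J_a=J_a^\rho$ with $J_0=J$, and let $\cB$ be a closed ball. There are $c,C,a_0>0$ such that, for $0\le a\le a_0$ and $\theta,\theta'\in\cB$,
\[
\nabla^2J_a(\theta)\succeq ca^{p-2}I,\quad F\ge c|x|^p,\quad x\tr\nabla^2J_a(\theta)x\le CF,
\]
where $x=\theta-\theta'$ and $F=J_a(\theta)-J_a(\theta')-\nabla J_a(\theta')\cdot x$.
\end{lem}
\begin{proof}
On $\cB$ the functions $J_a$ are bounded in $C^{p+1}$ and converge to $J$ in $C^p$ as $a\to0$. By compactness, for small $a\ge0$,
\begin{equation}\label{eq:uniformtype}
\max_{2\le j\le p}|\partial_u^jJ_a(\theta)|\ge c\qquad(\theta\in\cB,\ |u|=1).
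\end{equation}

Let $\Pi$ be the Taylor polynomial of degree $p-2$ of the nonnegative function $s\mapsto\partial_u^2J(\theta+as)$. The remainder is at most $Ca^{p-1}$ on the support of $\rho$. By \eqref{eq:uniformtype} for $J_0$, the polynomial $t\mapsto\Pi(tu)$ has a coefficient of size at least $ca^{p-2}$. The integral $\int|\Pi|\rho$ is a norm on the finite-dimensional space of polynomials of degree at most $p-2$. By equivalence of norms,
\[
\partial_u^2J_a(\theta)\ge\int|\Pi|\rho\,ds-Ca^{p-1}\ge ca^{p-2}-Ca^{p-1}.
\]
This gives the first estimate.

For the others, write $x=\ell u$ with $|u|=1$, and put $h(t)=\partial_u^2J_a(\theta'+tx)\ge0$ for $t\in[0,1]$. Then
\[
F=\ell^2\int_0^1(1-t)h(t)\,dt,\qquad x\tr\nabla^2J_a(\theta)x=\ell^2h(1).
\]
Let $\Pi$ now be the Taylor polynomial of degree $p-2$ of $h$ at $0$, and let $\|\Pi\|$ be the maximum of $|\Pi|$ on $[0,1]$. For $\ell\le1$, \eqref{eq:uniformtype} gives $\|\Pi\|\ge c\ell^{p-2}$, while $|h-\Pi|\le C\ell^{p-1}$. By equivalence of norms there is $\ell_0>0$ such that, for $\ell\le\ell_0$,
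\[
\int_0^1(1-t)h\,dt\ge c\|\Pi\|,\qquad h(1)\le2\|\Pi\| .
\]
Both estimates follow for $\ell\le\ell_0$. For $\ell>\ell_0$ we have $F\ge c\ell_0^p$, because $F$ is nondecreasing along rays from $\theta'$. The estimates then follow from the boundedness of $\ell$ and $h$.
\end{proof}

\end{document}
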